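# Stable Rank and Kernel Invariance in Trained MLPs of Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Training destroys the independence of the weights of an MLP but leaves them exchangeable. For infinite exchangeable arrays, this is known to preserve the layer-wise kernel on zero-sum inputs after averaging over an ensemble of networks. The corresponding statement for a single network has remained a hypothesis. We determine when it is true. We approximate the kernel of one trained layer of finite width by an explicit Gaussian formula, for any Lipschitz activation, biases and input sums. For ReLU layers we also bound the error from below. The error vanishes if and only if the stable rank of the centered weight matrix diverges and its rows are delocalized. One step of Adam can violate this criterion while leaving the ensemble kernel invariant.

## 1 Introduction

The kernel of a randomly initialized network is well understood, and much less is known once the network has been trained. Most guarantees for trained networks keep the weights near their initial values or follow a particular optimizer for a few steps.

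For instance, Jacot et al. (2018) and Wang et al. (2022) prove forms of kernel invariance in regimes where gradient descent moves the weights relatively little. Ba et al. (2022) analyze one large gradient step, and Guth et al. (2023) model trained weights as random features with learned covariances. Tsuchida et al. (2018) use symmetry alone. They show that trained weights are exchangeable and derive an invariance result for the layer-wise kernel. That result concerns infinite arrays and an average over training runs. Passing to a single network, which they call the *Ergodic Problem*, is left as a hypothesis. Their later work (Tsuchida et al., 2019) treats non-zero means and exchangeable priors, again at infinite width.

We work with one network of finite width, at an arbitrary training time. Theorem 5 identifies its layer-wise kernel up to an explicit error, with no moment assumptions. Theorem 6 bounds the ReLU error from both sides. When the rows have bounded kurtosis, it gives the order of the error for every weight matrix, up to an additive $m^{-1/2}$, where $m$ is the input width. Theorem 7 recovers the result of Tsuchida et al. (2018) under weaker assumptions, and solves the Ergodic Problem in the wide limit with a necessary and sufficient condition.

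## 2 Background

### 2.1 Notation

Fix a layer with $m\ge2$ inputs and $n$ neurons. Its $n\times m$ weight matrix $W$ has rows $W_j$, its biases are $B_j$, and its activation $\sigma$ is $1$-Lipschitz. A *ReLU layer* has $\sigma(z)=\max(0,z)$ and no biases. The *layer-wise kernel* and *normalized kernel* are

$$K(x,y)=\frac1n\sum_{j=1}^n\sigma(W_j\cdot x+B_j)\,\sigma(W_j\cdot y+B_j),\qquad \widehat K(x,y)=\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}},$$

with $0/0=0$. The inputs $x,y$ are deterministic, and $\theta$ is the angle between them.

Write $L_x=\sum_i x_i$, and let $P$ be the orthogonal projection onto the zero-sum vectors. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The *kurtosis* of a pair of inputs is

$$\beta=\beta(x,y)=\max\{m\|e\|_4^4:\ e\in\operatorname{span}(Px,Py),\ \|e\|=1\}\ \ge 1,$$

with $\beta=1$ if the span is trivial. The letters $g$ and $N$ denote standard Gaussian variables or vectors. The letters $c$ and $C$ denote positive absolute constants that may change between lines.

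### 2.2 Random permutations and Stein's equation

Let $\Pi$ be a uniform permutation of $[m]=\{1,\dots,m\}$. For a transposition $\tau$, put $D_\tau H(\Pi)=H(\Pi\tau)-H(\Pi)$. We use the following classical facts.

**Theorem 1** (Hoeffding, 1951; Diaconis and Shahshahani, 1981). *For $u,v\in\mathbb R^m$ and any real function $H$ of $\Pi$,*

$$\operatorname{Var}\sum_iu_iv_{\Pi(i)}=\frac{\|Pu\|^2\|Pv\|^2}{m-1},\qquad \operatorname{Var}H\le\frac1{2m}\sum_\tau\mathbb E(D_\tau H)^2.$$

**Theorem 2** (Stein; see Chen et al., 2011, Lemma 2.4). *If $\varphi:\mathbb R\to\mathbb R$ is $1$-Lipschitz, the bounded solution of $w'(z)-zw(z)=\varphi(z)-\mathbb E\varphi(g)$ satisfies $\|w''\|_\infty\le2$.*

### 2.3 Kernels of random and exchangeable MLPs

For the ReLU and unit inputs, Cho and Saul (2009) computed

$$\mathbb E\,\sigma(g\cdot x)\sigma(g\cdot y)=\kappa(\theta):=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi}.\tag{1}$$

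The normalized kernel is $2\kappa(\theta)$.

Tsuchida et al. (2018, Proposition 6) consider an infinite row and column exchangeable array with a finite third moment. Their unit inputs have a fixed angle, coordinates of size $o(m^{-1/4})$, and $L_x,L_y\to0$. They prove

$$\mathbb EK(x,y)\longrightarrow\big(\mathbb EW_{11}^2-\mathbb EW_{11}W_{12}\big)\kappa(\theta).\tag{2}$$

For non-zero sums they bound the deviation from (2). Their Hypothesis 7 assumes that $K$ converges in probability to $\mathbb EK$ as $n\to\infty$.

The proof of (2) uses de Finetti's theorem, which does not apply to a finite layer. For example, a non-zero exchangeable row whose entries sum to zero has $\mathbb EW_{11}W_{12}<0$, so it has no infinite exchangeable extension. The law of a trained weight also depends on the width.

### 2.4 Random projections

The kernel is an average over a two-dimensional projection of the rows of $W$. Typical projections of high-dimensional point clouds are close to Gaussian mixtures (Sudakov, 1978; Diaconis and Freedman, 1984). For rotation-invariant projections, Dümbgen and Zerial (2011) prove that the conditions of Diaconis and Freedman are necessary, and Bobkov et al. (2020) obtain fast rates from second-order concentration. Bobkov (2003) treats random signs, and Cherapanamjeri and Nelson (2022) treat Hadamard matrices with Gaussian column multipliers.

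Our criterion is an analogue of that of Dümbgen and Zerial for a projection whose only randomness is a permutation. Our use of second differences follows the idea of second-order concentration. The estimates for the *mean* of the kernel are forms of the combinatorial central limit theorem (Hoeffding, 1951; Bolthausen and Götze, 1993). Our contribution lies in the upper and lower bounds for a single network and the resulting criterion.

## 3 Finite Exchangeability in MLPs

Following Tsuchida et al. (2018), call an update rule *index commuting* if it commutes with relabelling the hidden neurons. SGD, RMSProp and Adam have this property. Suppose that the initial parameters are independent, are identically distributed within each weight matrix and each bias vector, and are independent of the data and the batch order.

Relabelling a hidden layer preserves the initial law, and hence the law of the whole trajectory. In the next layer it permutes the columns of $W$ and fixes $B$. Thus every layer after the first is *column exchangeable*, jointly over all training times. This is the argument of their Theorem 5. Averaging over relabellings gives the form we need.

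**Observation 3.** *Let $\mathcal O$ be the $\sigma$-field of events in $(W,B)$ that are invariant under column permutations. In any layer after the first, and at any training time, conditional expectation given $\mathcal O$ is the average $\mathbb E_\Pi$ over uniform permutations of the columns.*

It therefore suffices to study a fixed matrix with randomly permuted columns. Let $\mu_j$ be the mean of row $j$, let $V=WP$, and define

$$s_j^2=\frac{\|V_j\|^2}{m-1},\qquad s^2=\frac1n\sum_js_j^2,\qquad u_j=\frac{V_j}{\|V_j\|},\qquad p_j=\frac{s_j^2}{ns^2},\qquad M=\sum_jp_ju_ju_j^\top=\frac{V^\top V}{\|V\|_F^2}.$$

Rows with $s_j=0$ are omitted from sums involving $u_j$. If $s=0$, bounds with a factor $s$ are read as zero. The *stable rank* is

$$r=\|V\|_F^2/\|V\|_{\rm op}^2=1/\|M\|_{\rm op}.$$

We also use four moments of the row directions:

$$a=\Big\|\sum_jp_ju_j\Big\|,\quad b=\Big\|M-\frac P{m-1}\Big\|_F,\quad \gamma_3=\Big|\sum_jp_j\sum_iu_{ji}^3\Big|,\quad \gamma_4=\sum_jp_j\|u_j\|_4^4.$$

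The number $m\gamma_4$ is a weighted average of the kurtoses of the rows. All of these scalars are invariant under column permutations and can be computed from one trained network. From $\operatorname{tr}M=1$ and Cauchy–Schwarz,

$$a^2\le\frac1r,\qquad b^2+\frac1{m-1}=\|M\|_F^2\le\frac1r\le\|M\|_F,\qquad \|u_j\|_4^4\ge\frac1m,\qquad \|u_j\|_3^3\le\|u_j\|_4^2.\tag{3}$$

## 4 Kernels of Trained MLPs

### 4.1 Layer-wise kernel of a single network

Let $\|x\|,\|y\|\le1$. Choose an orthonormal basis $e_1,\dots,e_d$ of $\operatorname{span}(Px,Py)$. The case $d=0$ is trivial, so let $d\in\{1,2\}$. Let $\bar x,\bar y\in\mathbb R^d$ be the coordinates of $Px,Py$, and set $\xi_i=\sqrt{m-1}\,(e_{1i},\dots,e_{di})$. Then

$$\sum_i\xi_i=0,\qquad\sum_i\xi_i\xi_i^\top=(m-1)I_d,\qquad\frac1m\sum_i\|\xi_i\|^4\le4\beta.\tag{4}$$

Permuting columns is equivalent to permuting input coordinates. The pre-activation of neuron $j$ then becomes $c_j(x)+s_j\,\bar x\cdot Z_j$, where

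$$c_j(x)=B_j+\mu_jL_x,\qquad Z_j=\sum_iu_{ji}\,\xi_{\Pi(i)}.$$

By Theorem 1, $Z_j$ has mean zero and covariance $I_d$. We are led to sums $\sum_jq_jF_j(Z_j)$ with $q_j\ge0$ and

$$F_j(z)=\frac{\varphi_j(\bar x\cdot z)\,\psi_j(\bar y\cdot z)}{1+|\varphi_j(0)|+|\psi_j(0)|},\qquad\varphi_j,\psi_j\ \text{$1$-Lipschitz}.\tag{5}$$

These functions satisfy $\|\nabla F_j(z)\|\le1+2\|z\|$, so the vectors $h_j=\mathbb E[NF_j(N)]$ have norm at most $C$.

Assume for now that $m\ge16$ and that $\varphi_j,\psi_j$ are smooth with bounded derivatives. Appendix A constructs solutions of Stein's equation

$$\mathcal Af_j:=\operatorname{tr}\nabla^2f_j-z\cdot\nabla f_j=F_j-\mathbb EF_j(N)$$

whose first three derivatives are bounded by $C(1+\|z\|)$. The discrete counterpart of $\mathcal A$ is $\mathcal L=\frac1m\sum_\tau D_\tau$. Appendix B shows that

$$\mathbb E_\Pi\big|\mathcal L[f_j(Z_j)]-(\mathcal Af_j)(Z_j)\big|\le C\sqrt\beta\,\|u_j\|_4^2.\tag{6}$$

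Since $\mathcal L[f_j(Z_j)]$ has mean zero, this controls the mean of $F_j(Z_j)$.

To control a single network, we sum over neurons before taking expectations. Put $G=\sum_jq_jf_j(Z_j)$. By (6), the total error is close in $L^1$ to $\mathcal LG$. Although $F_j$ may have a sharp kink, the extra derivatives of $f_j$ let us estimate the second differences of $G$. Appendix C uses them to prove

$$\big(\mathbb E_\Pi(\mathcal LG)^2\big)^{1/2}\le C\Psi,\qquad\Psi:=\Big\|\sum_jq_ju_jh_j^\top\Big\|_F+\Big\|\sum_jq_ju_ju_j^\top\Big\|_F+\sqrt\beta\sum_jq_j\|u_j\|_4^2.\tag{7}$$

Convolution with a narrow Gaussian approximates any $1$-Lipschitz function uniformly and preserves its Lipschitz bound, so the resulting estimates for $F_j$ do not need smoothness. When $m<16$ they are immediate, because $\mathbb E_\Pi|F_j(Z_j)-\mathbb EF_j(N)|\le C$ and $\|u_j\|_4^2\ge1/4$. We have proved the following.

**Proposition 4.** *For zero-sum unit vectors $u_j$, numbers $q_j\ge0$ and functions of the form (5),*

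$$\big|\mathbb E_\Pi F_j(Z_j)-\mathbb EF_j(N)\big|\le C\sqrt\beta\,\|u_j\|_4^2,\qquad\mathbb E_\Pi\Big|\sum_jq_j\big(F_j(Z_j)-\mathbb EF_j(N)\big)\Big|\le C\Psi.$$

To apply this to $K$, take $\varphi_j(v)=\sigma(c_j(x)+s_jv)/s_j$, define $\psi_j$ likewise with $y$, and set

$$T_j=s_j+|\sigma(c_j(x))|+|\sigma(c_j(y))|,\qquad T^2=\frac1n\sum_jT_j^2,\qquad q_j=\frac{s_jT_j}n.$$

Neuron $j$ contributes exactly $q_jF_j(Z_j)$ to $K$. Rows with $s_j=0$ contribute constants and cause no error. For any vectors $v_j$ of norm at most one,

$$\Big\|\sum_jq_ju_jv_j^\top\Big\|_F\le\frac{\|V\|_{\rm op}}{n\sqrt{m-1}}\Big(\sum_jT_j^2\Big)^{1/2}=\frac{sT}{\sqrt r}.$$

This bounds the first two terms of $\Psi$. Cauchy–Schwarz gives $\sum_jq_j\|u_j\|_4^2\le sT\sqrt{\gamma_4}$, and we arrive at our first main result.

**Theorem 5.** *For any weights and biases, any $1$-Lipschitz activation, and any inputs with $\|x\|,\|y\|\le1$, define*

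$$K^*(x,y)=\frac1n\sum_{j=1}^n\mathbb E_g\Big[\sigma\big(c_j(x)+s_j\,g\cdot Px\big)\,\sigma\big(c_j(y)+s_j\,g\cdot Py\big)\Big].$$

*Then*

$$|\mathbb E_\Pi K-K^*|\le CsT\sqrt{\beta\gamma_4},\qquad\mathbb E_\Pi|K-K^*|\le CsT\Big(\frac1{\sqrt r}+\sqrt{\beta\gamma_4}\Big).$$

*These bounds hold conditionally on $\mathcal O$ in every layer after the first, at every iteration of an index commuting update rule.*

For a ReLU layer with zero-sum unit inputs, $K^*=s^2\kappa(\theta)$ and $T=s$. For non-zero sums, $K^*$ describes how the kernel departs from (1) through the shifts $\mu_jL_x$ and $\mu_jL_y$. Its summands are the shifted Gaussian integrals evaluated in closed form by Tsuchida et al. (2019).

### 4.2 The order of the error

For a ReLU layer with $s>0$, define

$$\mathcal E(W)=\sup\Big\{\mathbb E_\Pi\Big|\frac{K(x,y)}{s^2}-\kappa(\theta)\Big|:\ \|x\|=\|y\|=1,\ L_x=L_y=0,\ \beta(x,y)\le10\Big\}.$$

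For scale, a typical pair of Gaussian inputs has $\beta$ close to $3$.

Here $K/s^2=\sum_jp_jF(Z_j)$ with the same $F$ for every neuron. The first term of $\Psi$ is therefore at most $Ca$. The second is $\|M\|_F\le b+\sqrt{2\gamma_4}$, and the third is at most $\sqrt{10\gamma_4}$.

In the other direction, $\mathcal E(W)$ dominates the average error over random admissible inputs. Appendix D uses Gaussian inputs to detect $a$ and $b$, inputs with disjoint supports to detect $\gamma_4$, and skewed inputs to detect $\gamma_3$. Together these estimates give a two-sided bound.

**Theorem 6.** *Every ReLU layer with $s>0$ satisfies*

$$c\,(a+b+\gamma_3+\gamma_4)-\frac Cm\ \le\ \mathcal E(W)\ \le\ C\,(a+b+\sqrt{\gamma_4}).$$

*By (3), this has two consequences.*

1. *Along any sequence with $m\to\infty$, we have $\mathcal E(W)\to0$ if and only if $r\to\infty$ and $\gamma_4\to0$.*
2. *If $m\gamma_4\le\Gamma$, then $\mathcal E(W)+m^{-1/2}$ and $a+\|M\|_F$ agree up to factors depending only on $\Gamma$.*

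Neither square root in our upper bounds can be improved. Orthonormal zero-sum rows have $a=r^{-1/2}$. For $\gamma_4$, take as rows all permutations of a vector with $k$ entries equal to $2$, $2k$ entries equal to $-1$, and zeros elsewhere. Then $a=b=0$, $\gamma_3=(6k)^{-1/2}$ and $\gamma_4=1/(2k)$. For large $m$, the error has order $\sqrt{\gamma_4}$ for every $k\le m/3$.

### 4.3 The Ergodic Problem

Consider a sequence of column exchangeable ReLU layers with $m\to\infty$ and arbitrary $n$. Let $W_*$ be a uniformly chosen row. Suppose that, after a deterministic rescaling of each layer, the variables $W_{*1}^2$ are uniformly integrable. For the infinite arrays of §2.3, this only asks for a finite second moment.

Call a sequence of pairs of unit inputs *spread* if

- $\|x\|_\infty$, $\|y\|_\infty$, $L_x$ and $L_y$ all tend to zero, and
- the angle converges to some $\theta\in(0,\pi)$, or is constantly $0$, or is constantly $\pi$.

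The inputs of §2.3 are spread. Exchangeability gives

$$\mathbb Es^2=\tfrac12\mathbb E(W_{*1}-W_{*2})^2=\mathbb EW_{*1}^2-\mathbb EW_{*1}W_{*2}.$$

Truncating the weights and applying Theorem 5 (see Appendix E), we obtain for spread inputs

$$\mathbb EK-\kappa(\theta)\,\mathbb Es^2\to0,\qquad\text{and}\qquad\mathbb E|K-s^2\kappa(\theta)|\to0\ \text{ if }r\xrightarrow{p}\infty.\tag{8}$$

Now suppose that $r$ does not diverge in probability. Then $\mathbb P(s>0,\ r\le R)\ge\delta$ along a subsequence, for some $R,\delta>0$, provided $s>0$ with probability tending to one. On this event, split off the top singular pair:

$$V/\|V\|_F=r^{-1/2}we^\top+V',\qquad V'e=0,\quad\|V'\|_F\le1.$$

Choose the common sign of the unit vectors $w,e$ so that $\|\sigma(w)\|\ge2^{-1/2}$.

Let $X,Y$ be independent standard Gaussian vectors, independent of $W$. Given $W$, the variables $e\cdot X$ and $V'X$ are independent. Hence $e\cdot X\ge100\sqrt R$ and $\|V'X\|\le2$ hold together with probability at least some $p_R>0$. In that case $\sigma(VX)/\|V\|_F$ is within distance $2$ of a positive multiple of $\sigma(w)$ whose norm is at least $70$. If the same holds for $Y$, then $\widehat K(PX,PY)>0.9$.

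With probability tending to one, the unit vectors along $PX$ and $PY$ have all coordinates, and their inner product, bounded in absolute value by $m^{-1/3}$. By Fubini's theorem, there are deterministic zero-sum spread inputs with $\theta=\pi/2$ such that

$$\limsup\mathbb P\big(\widehat K(x,y)>0.9\big)\ge\delta p_R^2>0.\tag{9}$$

Since $2\kappa(\pi/2)=1/\pi$, invariance fails. This argument uses no moment assumption.

**Theorem 7.** *Under the uniform integrability assumption above, every spread sequence satisfies*

$$\mathbb EK(x,y)-\big(\mathbb EW_{*1}^2-\mathbb EW_{*1}W_{*2}\big)\kappa(\theta)\to0.$$

*If also $1/s$ is bounded in probability, the following are equivalent:*

1. $r\xrightarrow{p}\infty$;
2. *$K/s^2\xrightarrow{p}\kappa(\theta)$ for every spread sequence;*
3. *$\widehat K\xrightarrow{p}2\kappa(\theta)$ for every spread sequence.*

*Under the same assumptions, the ergodic property $K-\mathbb EK\xrightarrow{p}0$ holds for every spread sequence if and only if $r\xrightarrow{p}\infty$ and $s^2-\mathbb Es^2\xrightarrow{p}0$.*

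*Proof.* The first assertion and $1\Rightarrow2$ follow from (8). Applying statement 2 to $(x,y)$, $(x,x)$ and $(y,y)$ gives statement 3, and (9) gives $3\Rightarrow1$.

In the last assertion, sufficiency follows from (8). Conversely, $\mathbb Es^2$ is eventually bounded away from $0$ and $\infty$, so the ergodic property and (8) imply statement 3. Statements 1 and 2 follow. Finally, $2K(x,x)$ differs by $o_p(1)$ from both $s^2$ and $\mathbb Es^2$. ∎

## 5 Examples

Tsuchida et al. (2018) ran one experiment with zero-sum inputs and another with non-zero sums. We give a solvable counterpart of each. Throughout, the layer is a ReLU layer with $n=m$ whose initial matrix $W^0$ has IID $\mathcal N(0,2/m)$ entries. Write $W=W^0+\Delta$. For unit inputs, the law of large numbers gives $\sigma(W^0x)\cdot\sigma(W^0y)=2\kappa(\theta)+o_p(1)$.

### 5.1 Example 1: Updates of bounded rank

Suppose that $\operatorname{rank}\Delta\le k$ for a fixed $k$. This holds for SGD with a fixed batch size and number of steps. For a zero-sum unit input, Theorem 1 gives $\mathbb E_\Pi\|\Delta x\|^2=\|\Delta P\|_F^2/(m-1)$. The update is therefore negligible when $\|\Delta P\|_F=o_p(\sqrt m)$.

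Otherwise $\|\Delta P\|_F\ge\delta\sqrt m$ with probability at least $\delta$ along a subsequence, for some $\delta>0$. The standard bound for Gaussian matrices gives $\|W^0\|_{\rm op}\le3$ with probability tending to one. When both events hold,

$$\|V\|_F\le(1+3/\delta)\|\Delta P\|_F,\qquad\|V\|_{\rm op}\ge k^{-1/2}\|\Delta P\|_F-3.$$

Thus $r$ stays bounded with positive probability, and (9) applies.

**Proposition 8.** *For index commuting updates of bounded rank, $\widehat K\xrightarrow{p}2\kappa(\theta)$ for all zero-sum spread sequences if and only if $\|\Delta P\|_F/\sqrt m\xrightarrow{p}0$.*

### 5.2 Example 2: One step of Adam

Take the middle layer of a three-layer network with centered Gaussian initial weights, no biases, a scalar linear output and squared loss. Perform one step of Adam on one non-zero training input, with step size $\alpha$ and $\varepsilon\downarrow0$. Then

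$$\Delta=-\alpha\operatorname{sign}(\zeta)\operatorname{sign}(v)^\top,$$

where $v$ is the incoming activation and $\zeta$ is the backpropagated gradient. The entries of $\operatorname{sign}(v)$ are IID Bernoulli$(1/2)$. Up to a common factor, $\zeta_j$ is the outgoing weight of neuron $j$ times the indicator that it is active. The proportions of positive and negative entries of $\zeta$ therefore both tend to $1/4$.

It follows that $\|\Delta P\|_F^2=(1/8+o_p(1))\alpha^2m^2$. By Proposition 8, **invariance on zero-sum spread inputs holds exactly when $\alpha\sqrt m\to0$.** At $\alpha=m^{-1/2}$, the entries of $\sqrt m\,W$ have bounded moments of every order. The ensemble formula of Theorem 7 then holds, but the ergodic property fails.

Now take unit inputs with $L_x,L_y\ge\lambda\sqrt m$ for a fixed $\lambda>0$. Since $\operatorname{sign}(v)\cdot x=L_x/2+O_p(1)$, both $\Delta x$ and $\Delta y$ are, with probability tending to one, positive multiples of $-\operatorname{sign}(\zeta)$ with norms of order $\alpha m$. Meanwhile $\|W^0x\|$ and $\|W^0y\|$ are $O_p(1)$. Hence $\widehat K-2\kappa(\theta)\xrightarrow{p}0$ if $\alpha m\to0$, and $\widehat K\xrightarrow{p}1$ if $\alpha m\to\infty$. This second scale is the known $1/m$ scaling of Adam's step size (Yang et al., 2022).

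The main experiments of Tsuchida et al. (2018) have $\alpha\sqrt m\approx0.06$ and $\alpha m\approx3$. These values are consistent with the greater sensitivity they observed for non-zero sums, although our calculation covers only one step.

## 6 Discussion and Conclusion

Finite exchangeability determines the kernel of one trained layer up to an error that can be bounded from its weights. Delocalized rows make the ensemble kernel Gaussian. For a single ReLU network to follow that kernel, the stable rank must also diverge. Neither condition requires the weights to remain near their initial values.

The results have three limits. First, as in Tsuchida et al. (2018), the inputs are chosen independently of the weights. Activations produced by the preceding trained layer do not have this property, so the theorems do not compose into a statement about the full network. Second, for rows of unbounded kurtosis, the upper bound of Theorem 6 contains $\sqrt{\gamma_4}$ where the lower bound contains $\gamma_3+\gamma_4$. The criterion is still exact there, but we have not determined the rate for every such matrix. Third, predicting $r$ over a long training run requires information about the optimizer beyond its symmetry.

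## Supplementary Material

### A Derivatives of the solution of Stein's equation

Call $f\in C^3(\mathbb R^d)$ *tame* if $\|\nabla^kf(z)\|\le C(1+\|z\|)$ for $k=1,2,3$. A tame function satisfies

$$\|\nabla^kf(z+v)-\nabla^kf(z)\|\le C(1+\|z\|)\|v\|,\qquad k=1,2.\tag{10}$$

For $\|v\|\le1$ this is the mean value theorem. For $\|v\|>1$ it follows by bounding the two terms separately.

Let $F$ be smooth with polynomially bounded derivatives, and write $z_\rho=\rho z+\sqrt{1-\rho^2}\,N$. The standard solution of $\mathcal Af=F-\mathbb EF(N)$ (Barbour, 1990; Götze, 1991) is

$$f(z)=\mathcal SF(z)=-\int_0^1\big(\mathbb EF(z_\rho)-\mathbb EF(N)\big)\frac{d\rho}\rho.$$

Differentiation and Gaussian integration by parts give, for $k=1,2,3$,

$$\nabla^kf(z)=-\int_0^1\rho^{k-1}\mathbb E\nabla^kF(z_\rho)\,d\rho=-\int_0^1\frac{\rho^{k-1}\,\mathbb E[\nabla F(z_\rho)\otimes \mathsf H_{k-1}]}{(1-\rho^2)^{(k-1)/2}}\,d\rho,\tag{11}$$

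where $\mathsf H_0=1$, $\mathsf H_1=N$ and $\mathsf H_2=NN^\top-I_d$.

Let $F$ have the form (5), with denominator $\lambda$. The bounds for $k=1,2$ follow from (11), since $(1-\rho^2)^{-1/2}$ is integrable.

For $k=3$, consider the term $\lambda^{-1}\bar x\,\varphi'(\bar x\cdot z_\rho)\psi(\bar y\cdot z_\rho)$ of $\nabla F(z_\rho)$. The other term is symmetric. Replacing $\psi(\bar y\cdot z_\rho)$ by $\psi(\bar y\cdot z)$ changes (11) by at most

$$C\int_0^1\frac{(1-\rho)\|z\|+\sqrt{1-\rho^2}}{1-\rho^2}\,d\rho\le C(1+\|z\|).$$

What remains is $\lambda^{-1}\psi(\bar y\cdot z)$ times the third derivative of $\mathcal S[\varphi(\bar x\cdot{})]$. The first factor is at most $1+\|z\|$ in absolute value. The function $\mathcal S[\varphi(\bar x\cdot{})]$ depends only on the coordinate along $\bar x$. Its derivative in that coordinate is bounded and solves the equation of Theorem 2 for a $1$-Lipschitz function. Its third derivative therefore has norm at most $2$. Thus $f$ is tame.

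Each $\mathcal S(\partial_if)$ is also tame. For $k=1,2$, use the first expression in (11) with $\partial_if$ in place of $F$. For $k=3$, integrate that expression by parts once. Only $\nabla^2f$ and $\nabla^3f$ appear.

Finally, averaging (11) over a standard Gaussian $z$ gives

$$\mathbb E\nabla f(N)=-\mathbb E\nabla F(N)=-\mathbb E[NF(N)].\tag{12}$$

### B A bound for one neuron

We prove (6) for any tame $f$, with $m\ge16$. Drop the index $j$ and put $\eta_i=\xi_{\Pi(i)}$.

For $U\subset[m]$ with $|U|\le8$, let $Z^U=\sum_{i\notin U}u_i\eta_i$. Given $\Pi|_U$, its mean is $(\sum_{i\in U}u_i)(\sum_{i\in U}\eta_i)/(m-|U|)$, which is bounded by (4). By Theorem 1, each coordinate has conditional variance at most $(m-1)/(m-9)$. Hence

$$\mathbb E\big[\|Z^U\|^2\ \big|\ \Pi|_U\big]\le C.\tag{13}$$

We now make the usual exchangeable-pair expansion (see Chatterjee and Meckes, 2008). For $\tau=(i\,k)$ with $i<k$, write $u_\tau=u_i-u_k$ and $\eta_\tau=\eta_k-\eta_i$, so that $D_\tau Z=u_\tau\eta_\tau$. Expanding the sums and using $\sum u_i=0$ and (4) gives

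$$\frac1m\sum_\tau u_\tau\eta_\tau=-Z,$$

$$S:=\frac1{2m}\sum_\tau u_\tau^2\eta_\tau\eta_\tau^\top=I_d+\frac12\Big(\sum_iu_i^2\eta_i\eta_i^\top-\frac{m-1}mI_d\Big)+\frac{ZZ^\top-I_d}m.$$

The bracket has mean zero. Apply Theorem 1 to its entries, and use $\|Z\|^2\le2m$ and $\mathbb E\|Z\|^2\le2$ for the last term. This gives

$$\mathbb E\|S-I_d\|_F^2\le C(\beta\|u\|_4^4+1/m)\le C\beta\|u\|_4^4.$$

By Taylor's formula,

$$\mathcal L[f(Z)]-\mathcal Af(Z)=\langle\nabla^2f(Z),S-I_d\rangle+\frac1m\sum_\tau R_\tau,$$

where $R_\tau$ is the remainder after the quadratic term. The first term has $L^1$ norm at most $C\sqrt\beta\|u\|_4^2$ by Cauchy–Schwarz.

The segment from $Z$ to $Z+u_\tau\eta_\tau$ lies within distance $(|u_i|+|u_k|)(\|\eta_i\|+\|\eta_k\|)$ of $Z^{\{i,k\}}$. Applying (10) at that base point,

$$|R_\tau|\le C\big(1+\|Z^{\{i,k\}}\|\big)(|u_i|+|u_k|)^3(\|\eta_i\|+\|\eta_k\|)^3.$$

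By (4), $\mathbb E\|\eta_1\|^3\le C\sqrt\beta$. Together with (13), this yields $\frac1m\sum_\tau\mathbb E|R_\tau|\le C\sqrt\beta\|u\|_3^3$. Now (6) follows from (3).

Apply (6) to the tame functions $\mathcal S(\partial_if_j)$, take expectations, and use (12). We obtain

$$\|\mathbb E\nabla f_j(Z_j)+h_j\|\le C\sqrt\beta\,\|u_j\|_4^2.\tag{14}$$

### C A bound for $\mathbb E(\mathcal LG)^2$

**Reduction to differences.** Write $\tau\perp\nu$ when two transpositions have disjoint supports. We separate disjoint and overlapping pairs, as in the Bochner method of Boudou et al. (2006).

The operators $D_\tau$ are self-adjoint, satisfy $D_\tau^2=-2D_\tau$, and commute for disjoint transpositions. Thus

$$\mathbb E[D_\tau G\,D_\nu G]=\tfrac14\mathbb E(D_\tau D_\nu G)^2\qquad(\tau\perp\nu).$$

Each transposition overlaps $2m-3$ transpositions, including itself. Hence

$$\mathbb E(\mathcal LG)^2\le\frac1{4m^2}\sum_{\tau\perp\nu}\mathbb E(D_\tau D_\nu G)^2+\frac2m\sum_\tau\mathbb E(D_\tau G)^2.$$

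Let $\Pi|_\tau$ denote the values of $\Pi$ on the support of $\tau$. Conditionally on these values, apply the second part of Theorem 1 to $D_\tau G$ on the remaining $m-2$ positions. This gives

$$\mathbb E(\mathcal LG)^2\le\frac C{m^2}\sum_{\tau\perp\nu}\mathbb E(D_\tau D_\nu G)^2+\frac2m\sum_\tau\mathbb E\big(\mathbb E[D_\tau G\mid\Pi|_\tau]\big)^2.\tag{15}$$

We will sum using the following facts about zero-sum unit vectors $u,u'$:

$$\frac1m\sum_\tau u_\tau u'_\tau=u\cdot u',\qquad\frac1m\sum_{\tau=(i\,k)}u_\tau^2(u_i^2+u_k^2)\le4\|u\|_4^4.\tag{16}$$

**A coupling.** The following construction is of the type used by Bolthausen (1984). Let $I$ be the support of one transposition, or of two disjoint ones. Take a uniform permutation $\widetilde\Pi$ and an independent uniform injection $A:I\to[m]$. Set $U=I\cup\widetilde\Pi^{-1}(A(I))$, so that $|U|\le8$.

Define $\Pi=A$ on $I$ and $\Pi=\widetilde\Pi$ outside $U$. Place the remaining labels on $U\setminus I$ in uniformly random order. Given $A$, the law of $\Pi$ is invariant under permutations of the positions outside $I$, so $\Pi$ is uniform. The family $\widetilde Z_j=Z_j(\widetilde\Pi)$ has the law of $(Z_j)_j$ and is independent of $\Pi|_I$.

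Put

$$Q=\sum_{l\in A(I)\cup\widetilde\Pi(I)}\|\xi_l\|,\qquad\ell_j=Q\sum_{i\in U}|u_{ji}|.$$

The point $\widetilde Z_j$ lies within $\ell_j$ of $Z_j^U$. So does every point obtained from $Z_j$ by permuting positions in $I$. For $z$ in the convex hull of these points, (10) gives

$$\|\nabla^kf_j(z)-\nabla^kf_j(\widetilde Z_j)\|\le C(1+\|Z_j^U\|)\,\ell_j,\qquad k=1,2.\tag{17}$$

Let $\Theta=\|\eta_\tau\|$ when $I$ supports $\tau$, and $\Theta=\|\eta_\tau\|\|\eta_\nu\|$ when it supports $\tau\perp\nu$. Then

$$\mathbb E\big[(1+\|Z_j^U\|)^2\ell_j^2\Theta^2\big]\le C\beta\,\omega_j(I),\qquad\omega_j(I):=\frac1m+\sum_{i\in I}u_{ji}^2.\tag{18}$$

To prove (18), we condition in three stages.

1. Given $A$, $U$ and $\widetilde\Pi|_U$, the rest of $\widetilde\Pi$ is uniform, while $\ell_j$ and $\Theta$ are fixed. By (13), the first factor contributes at most $C$.
2. Given $A$ and $\widetilde\Pi|_I$, the variables $Q$ and $\Theta$ are fixed, and $U\setminus I$ is a uniform subset of $[m]\setminus I$ of a fixed size at most $4$. Thus $(\sum_{i\in U}|u_{ji}|)^2$ has conditional mean at most $C\omega_j(I)$.
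3. The law of $(A,\widetilde\Pi|_I)$ has density at most $C$ with respect to independent uniform labels. The product $Q^2\Theta^2$ is bounded by $C$ times a sum of products of squared norms, in which no label has power above four. So (4) gives $\mathbb EQ^2\Theta^2\le C\beta$.

**Second differences.** For $\tau\perp\nu$,

$$D_\tau D_\nu f_j(Z_j)=u_{j\tau}u_{j\nu}\int_0^1\!\!\int_0^1\nabla^2f_j(Z_j+t u_{j\tau}\eta_\tau+t'u_{j\nu}\eta_\nu)[\eta_\tau,\eta_\nu]\,dt\,dt'.$$

Let $H_j=\nabla^2f_j(\widetilde Z_j)$. By (17) and (18), this equals $u_{j\tau}u_{j\nu}H_j[\eta_\tau,\eta_\nu]+e_{j\tau\nu}$, where

$$\mathbb Ee_{j\tau\nu}^2\le C\beta\,u_{j\tau}^2u_{j\nu}^2\,\omega_j(I).$$

By (16) and (3), $m^{-2}\sum_{\tau\perp\nu}\mathbb Ee_{j\tau\nu}^2\le C\beta\|u_j\|_4^4$. Minkowski's inequality in $j$ then gives

$$\Big(\frac1{m^2}\sum_{\tau\perp\nu}\mathbb E\Big(\sum_jq_je_{j\tau\nu}\Big)^2\Big)^{1/2}\le C\sqrt\beta\sum_jq_j\|u_j\|_4^2.$$

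For the main term, $(H_j)_j$ is independent of $(\eta_\tau,\eta_\nu)$, and $\mathbb E\|\eta_\tau\|^2\|\eta_\nu\|^2\le C$. The law of $(H_j)_j$ does not depend on $I$, and $\mathbb E\|H_j\|_F^2\le C$. Extending the sum to all pairs and using (16), its contribution is at most

$$\frac C{m^2}\sum_{\tau,\nu}\mathbb E\Big\|\sum_jq_ju_{j\tau}u_{j\nu}H_j\Big\|_F^2=C\sum_{j,j'}q_jq_{j'}(u_j\cdot u_{j'})^2\,\mathbb E\langle H_j,H_{j'}\rangle\le C\Big\|\sum_jq_ju_ju_j^\top\Big\|_F^2.$$

The first sum in (15) is therefore at most $C\Psi^2$.

**First differences.** With $I$ the support of $\tau$, (17) and (18) give

$$D_\tau f_j(Z_j)=u_{j\tau}\,\eta_\tau\cdot\nabla f_j(\widetilde Z_j)+e_{j\tau},\qquad\mathbb Ee_{j\tau}^2\le C\beta\,u_{j\tau}^2\,\omega_j(I).$$

Condition on $A=\Pi|_\tau$. Independence of $\widetilde Z_j$ and $A$, together with (14), (16) and Jensen's inequality, yields

$$\mathbb E[D_\tau f_j(Z_j)\mid A]=-u_{j\tau}\,\eta_\tau\cdot h_j+e'_{j\tau},\qquad\frac1m\sum_\tau\mathbb E(e'_{j\tau})^2\le C\beta\|u_j\|_4^4.$$

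Also $\mathbb E\|\eta_\tau\|^2\le C$, and (16) gives

$$\frac1m\sum_\tau\Big\|\sum_jq_ju_{j\tau}h_j\Big\|^2=\Big\|\sum_jq_ju_jh_j^\top\Big\|_F^2.$$

By Minkowski's inequality, the second sum in (15) is at most $C\Psi^2$. This proves (7).

### D A lower bound for $\mathcal E(W)$

For $X,Y\in\mathbb R^m$, define

$$\mathcal D(X,Y)=\sum_jp_j\,\sigma(u_j\cdot X)\sigma(u_j\cdot Y)-\frac{\mathbb E_g\,\sigma(g\cdot PX)\sigma(g\cdot PY)}{m-1}.$$

By homogeneity, this is $\|PX\|\|PY\|/(m-1)$ times the error $K/s^2-\kappa$ at the unit vectors along $PX$ and $PY$.

We take IID pairs $(X_i,Y_i)$ from one of three fixed laws below. Each law is centered, has identity covariance and finite moments of all orders, and has fourth moment at most $6$ in every unit direction.

The kurtosis $\beta(X,Y)$ is a function of the empirical mixed moments of order at most four, and it is continuous at their population values. By Markov's inequality for fourth powers, each of these moments deviates by a fixed amount with probability $O(m^{-2})$. Hence, outside an event of probability at most $C/m^2$, we have $PX,PY\ne0$ and $\beta(X,Y)\le10$.

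The law of $(X,Y)$ and this event are permutation invariant. Also $\mathbb E\|PX\|\|PY\|\le m-1$ and $\mathbb E\mathcal D^2\le C$. Applying Cauchy–Schwarz on the exceptional event gives

$$\mathbb E|\mathcal D(\pm X,\pm Y)|\le\mathcal E',\qquad\mathbb E|\mathcal D(\pm X,\pm X)|\le\mathcal E',\qquad\mathcal E':=\mathcal E(W)+C/m.\tag{19}$$

It remains to bound each of the four moments by $C\mathcal E'$.

**The term $b$.** Let $X,Y$ be independent standard Gaussian vectors, and put $M_0=M-P/(m-1)$. Since $\sigma(z)-\sigma(-z)=z$,

$$\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,\mathcal D(\epsilon X,\epsilon'Y)=X^\top M_0Y.$$

In an eigenbasis of $M_0$, the norm $\|M_0X\|$ is a convex function of the absolute values of the coordinates of $X$. Jensen's inequality gives

$$4\mathcal E'\ge\mathbb E|X^\top M_0Y|=\sqrt{2/\pi}\;\mathbb E\|M_0X\|\ge(2/\pi)\,b.$$

**The term $a$.** With the same inputs, use $\sigma(z)+\sigma(-z)=|z|$ to get

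$$\sum_{\epsilon,\epsilon'=\pm1}\epsilon'\,\mathcal D(\epsilon X,\epsilon'Y)=\sum_jp_j\,|u_j\cdot X|\,(u_j\cdot Y).$$

The expectation over $g$ vanishes because its integrand is odd. Jensen's inequality in $X$ gives $4\mathcal E'\ge(2/\pi)a$.

**The term $\gamma_4$.** Take independent uniform signs $\epsilon_i$ and standard Gaussians $g_i$. Set $X_i=\sqrt2\,g_i\mathbf 1\{\epsilon_i=1\}$ and $Y_i=\sqrt2\,g_i\mathbf 1\{\epsilon_i=-1\}$.

Given the signs, $u\cdot X$ and $u\cdot Y$ are independent centered Gaussians with variances $1\pm\varsigma$, where $\varsigma=\sum_i\epsilon_iu_i^2$. Therefore

$$\mathbb E\,\sigma(u\cdot X)\sigma(u\cdot Y)=\frac1{2\pi}\mathbb E\sqrt{1-\varsigma^2}\le\frac1{2\pi}-\frac{\|u\|_4^4}{4\pi}.$$

For the second term of $\mathcal D$, note that $\kappa$ is convex in $\cos\theta$, so $\kappa(\theta)\ge\frac1{2\pi}+\frac14\cos\theta$. Also $\mathbb E[PX\cdot PY]=0$.

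Both $\|PX\|^2$ and $\|PY\|^2$ have mean $m-1$ and variance at most $Cm$. It follows that $\mathbb E(\|PX\|-\|PY\|)^2\le C$, and hence $\mathbb E\|PX\|\|PY\|\ge m-1-C$. Consequently

$$\mathbb E\mathcal D(X,Y)\le-\frac{\gamma_4}{4\pi}+\frac Cm,$$

and (19) gives $\gamma_4\le C\mathcal E'$.

**The term $\gamma_3$.** Let $\omega_i$ be IID, equal to $\sqrt2$ with probability $1/3$ and $-1/\sqrt2$ otherwise. Their first three moments are $0$, $1$ and $1/\sqrt2$. Set $X_i=(g_i+\omega_i)/\sqrt2$, and let $Y$ be an independent standard Gaussian vector. With $\chi(v)=\mathbb E[(v+g)|v+g|]$,

$$\mathbb E\big[\mathcal D(X,X)-\mathcal D(-X,-X)\big]=\frac12\sum_jp_j\,\mathbb E\chi(u_j\cdot\omega).$$

The function $\chi$ is odd, and $\chi'''$ is four times the standard Gaussian density. Replace the $\omega_i$ by Gaussians one at a time, as in Lindeberg's method. Taylor expansion gives

$$\mathbb E\chi(u\cdot\omega)=\frac1{6\sqrt2}\sum_iu_i^3\,\mathbb E\chi'''(\Sigma_i)+O(\|u\|_4^4),$$

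where $\Sigma_i$ is the partly replaced sum with its $i$th term deleted. The same replacement applied to $\chi'''$ gives $\mathbb E\chi'''(\Sigma_i)=\mathbb E\chi'''(g)+O(\|u\|_3^3+|u_i|)$. Since $\|u\|_3^6\le\|u\|_4^4$,

$$\mathbb E\chi(u\cdot\omega)=c_0\sum_iu_i^3+O(\|u\|_4^4)$$

for an absolute constant $c_0>0$. Thus $\gamma_3\le C(\mathcal E'+\gamma_4)\le C\mathcal E'$, which completes the proof of Theorem 6.

### E Truncating the weights

We prove (8). In this section, constants may depend on $\sup\mathbb EW_{*1}^2$.

Since $W(x-Px)=L_x(\mu_j)_j$, we have

$$\frac1n\mathbb E\|W(x-Px)\|^2\le L_x^2\,\mathbb EW_{*1}^2\to0.$$

For a zero-sum unit vector $x$, Theorem 1 gives

$$\frac1n\mathbb E\|Wx\|^2=\mathbb Es^2\le2\,\mathbb EW_{*1}^2.\tag{20}$$

By Cauchy–Schwarz, projecting and renormalizing spread inputs changes $K$ by $o(1)$ in $L^1$. We may therefore assume that they have zero sums. The condition on the angle ensures that each unit vector $e$ in their span is a combination of them with bounded coefficients. Thus $\|e\|_4^4\le\|e\|_\infty^2\to0$ uniformly, and $\beta=o(m)$.

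Let $W'_{ji}=W_{ji}\mathbf 1\{|W_{ji}|\le\Lambda\}$ and $W''=W-W'$, and mark their statistics with the corresponding primes. Both matrices are column exchangeable. Uniform integrability gives

$$\epsilon_\Lambda^2:=\sup\mathbb E(W''_{*1})^2\to0\qquad(\Lambda\to\infty).$$

By (20), the inequality $|s-s'|\le s''$ and Cauchy–Schwarz,

$$\mathbb E|K-K'|+\mathbb E|s^2-s'^2|\le C\epsilon_\Lambda.$$

The entries of $W'P$ are bounded by $2\Lambda$, so

$$s'^2\gamma_4'\le\frac1n\sum_js_j'^2\|u_j'\|_\infty^2\le\frac{4\Lambda^2}{m-1}.$$

The first bound of Theorem 5, applied to $W'$, now gives

$$|\mathbb EK-\kappa(\theta)\mathbb Es^2|\le C\big(\epsilon_\Lambda+\Lambda\sqrt{\beta/m}\big)+o(1).$$

The triangle inequality for the operator norm gives $s'/\sqrt{r'}\le s/\sqrt r+s''$. The second bound of Theorem 5 therefore yields

$$\mathbb E|K-s^2\kappa(\theta)|\le C\Big(\epsilon_\Lambda+\Lambda\sqrt{\beta/m}+\big(\mathbb E[s^2/r]\big)^{1/2}\Big)+o(1).$$

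The variables $s^2\le2\,\mathbb E[W_{*1}^2\mid\mathcal O]$ are uniformly integrable, and $r\ge1$. Hence $\mathbb E[s^2/r]\to0$ whenever $r\xrightarrow{p}\infty$. Letting $m\to\infty$ and then $\Lambda\to\infty$ proves both parts of (8).
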